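\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.0cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,float}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtcolorbox{glance}{enhanced,breakable,colback=blue!3!white,colframe=blue!45!black,
 boxrule=0.5pt,fonttitle=\bfseries\small,title={At a glance},fontupper=\small}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bL}{\widehat{\mathbf L}}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\Rad}{\mathfrak R^{\rm ad}}
\newcommand{\Rob}{\mathfrak R^{\rm ob}}
\newcommand{\dd}{\,\mathrm d}
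\allowdisplaybreaks

\begin{document}
\title{Sharp Regret Constants in Euler Geometry:\\ The $\sqrt{NT}$ Law for Adversarial Bandits and the Gain from Obliviousness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner that gives an action a small probability pays little for it, but also learns little about it. The regularizer in follow-the-regularized-leader (FTRL) sets this balance. For the regularizers generated by the Euler logarithm, Cichocki obtained a full-information regret constant about two percent above the entropic one, and a bandit bound of about $\sqrt{8NT}$ for $N$ arms and $T$ rounds. The best bandit bound we know of for any method is $\sqrt{2NT}$, from 2019.

We prove that Euler FTRL with an increasing learning rate and a matching baseline has pseudo-regret at most $\sqrt{NT}$, for all $N$ and $T$ and against adaptive adversaries. The constant is optimal: the minimax pseudo-regret is $(1+o(1))\sqrt{NT}$ whenever $N\to\infty$ and $T/N\to\infty$. Oblivious adversaries are strictly weaker. If also $T\le N^{5-\kappa}$ for a fixed $\kappa>0$, a second algorithm has regret at most $(1+o(1))\sqrt{NT/2}$ against them, half of the previous bound, and no algorithm improves on $(\frac12-o(1))\sqrt{NT}$. With full information, the two percent can be removed while the weights keep a polynomial floor of any fixed exponent greater than one.
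\end{abstract}

\section{Introduction}

FTRL and mirror descent turn a convex potential into an online learning rule. Cichocki~\cite{Cichocki} studies the potentials obtained by integrating the scaled Euler logarithm. This family contains the Shannon and Tsallis regularizers, and its interior members let small weights decay only polynomially. The central online-learning guarantees of~\cite{Cichocki} are two regret bounds on the simplex with explicit constants. With full information, the constant is asymptotically $1.02$ times that of Hedge, for a floor whose exponent grows like $\ln N$. With bandit feedback and an oblivious adversary, the optimized leading term is $\sqrt{8(N-\sqrt N)T}$.

The two bounds leave different amounts of room. The Hedge constant is asymptotically minimax~\cite{CBL}, so only the two percent can be gained in the first. For bandits the order $\sqrt{NT}$ is classical, but the constant has been unknown. Auer et al.~\cite{Auer} proved the lower bound $\frac1{20}\sqrt{NT}$ for $T\ge N$. Audibert and Bubeck~\cite{AB} matched its order, and a mirror-descent analysis of their method gives $\sqrt{8NT}$~\cite{BCB}. Lattimore and Szepesv\'ari~\cite{LS} proved $\sqrt{2NT}$ for oblivious adversaries by a nonconstructive Bayesian argument. Zimmert and Lattimore~\cite{ZL} reached $\sqrt{2NT}+48N$ with an efficient algorithm and listed the removal of the additive term as an open problem. These last two papers are the closest earlier work, and we know of no later improvement of the constant $\sqrt2$.

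\paragraph{Notation and scope.}
In each round $t\le T$ the learner picks one of $N\ge2$ arms, $I_t$. At the same time the adversary picks $\bl_t\in[0,1]^N$. The learner sees only $\ell_{t,I_t}$ and knows $T$. We use the standard pseudo-regret~\cite{AB,BCB},
\[
 \mathrm{Reg}_T=\max_j\ \E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}).
\]
An \emph{adaptive} adversary may randomize and may use all earlier actions and losses. An \emph{oblivious} adversary fixes the whole loss table in advance, and then $\mathrm{Reg}_T$ is the expected regret against the best arm in hindsight. The two minimax values are $\Rad(N,T)\ge\Rob(N,T)$. The probability simplex is $\Delta_N$, and $[x]_+=\max\{x,0\}$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{An upper bound with no additive term.} An explicit Euler FTRL rule gives $\Rad(N,T)\le\sqrt{NT}$ for all $N$ and $T$ (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound.} We have $\Rad(N,T)/\sqrt{NT}\to1$ as $N\to\infty$ and $T/N\to\infty$ (Theorem~\ref{thm:lower}).
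\item \textbf{A smaller constant for oblivious losses.} In the same limit, with $T\le N^{5-\kappa}$, all limit points of $\Rob(N,T)/\sqrt{NT}$ lie in $[1/2,1/\sqrt2]$ (Theorem~\ref{thm:obl} and Proposition~\ref{prop:obl-lower}).
\item \textbf{Polynomial floors at the entropic constant.} The full-information loss of two percent is removable (Proposition~\ref{prop:full}). Unlike the other results, this is a short consequence of the formulas in~\cite{Cichocki}.
\end{enumerate}

\paragraph{How the paper is organized.}
Section~\ref{sec:geometry} recalls the geometry and treats full information. Sections~\ref{sec:upper} and~\ref{sec:lower} determine the adaptive bandit constant. Section~\ref{sec:obl} treats oblivious losses, and Section~\ref{sec:status} compares the bounds and lists what remains open. The one long proof is in Appendix~\ref{app:proofs}.

\section{The Euler geometry and its full-information constant}
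\label{sec:geometry}
\begin{glance}
\textbf{Question.} Must a polynomial floor increase the leading regret constant?\\
\textbf{Key idea.} Keep the exponent that sets the floor fixed, and send the other one to zero.\\
\textbf{Remember.} The entropic constant is recovered as $N\to\infty$.
\end{glance}

For $-1<a<0<b\le1$ and $\lambda>0$, put $p=|a|$ and $D_\lambda=p\lambda^{-p}+b\lambda^b$. The Euler link and potential are
\[
 \log_{a,b,\lambda}(x)=\alpha_\lambda\frac{x^a-1}{a}+\beta_\lambda\frac{x^b-1}{b},\qquad
 F_{a,b,\lambda}(\bw)=\sum_i\int_1^{w_i}\log_{a,b,\lambda}(x)\dd x,
\]
where $\alpha_\lambda=p\lambda^{-p}/D_\lambda$ and $\beta_\lambda=1-\alpha_\lambda$. The potentials of the two single-power links are written $F_{a,0}$ and $F_{0,b}$. Their ranges (maximum minus minimum) on $\Delta_N$ are
\[
 A=\frac{N^p-1}{p(1-p)},\qquad B=\frac{1-N^{-b}}{b(1+b)}.
\]

We use the following results of~\cite{Cichocki}. Let $R=\alpha_\lambda A+\beta_\lambda B$, $r=(p/b)^{2/(p+b)}$ and $c=D_r/D_\lambda$. Then $F_{a,b,\lambda}$ is $c$-strongly convex in $\ell_1$ on $\Delta_N$. For gradients bounded by $G$ in $\ell_\infty$, tuned fixed-step FTRL has regret at most $G\sqrt{2TR/c}$. Its weights have a polynomial floor of exponent $1/p$ in the accumulated score gap.

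\begin{proposition}[Any fixed floor exponent at the entropic constant]
\label{prop:full}
At the scale $\lambda=r(A/B)^{1/(p+b)}$,
\[
 R/c\le\bigl(N(1-p)^{-1/p}\bigr)^{b}\ln N .
\]
For every fixed $a\in(-1,0)$, the choice $b=(\ln N)^{-2}$ with $N\ge3$ therefore gives regret at most $(1+O(1/\ln N))\,G\sqrt{2T\ln N}$.
\end{proposition}
\begin{proof}
Substitution gives $R/c=(pA\lambda^{-p}+bB\lambda^b)/D_r=A^{b/(p+b)}B^{p/(p+b)}$. Now use $B\le\ln N$, $A\le N^p\ln N/(1-p)$ and $b/(p+b)\le b/p$.
\end{proof}

\section{Euler FTRL with bandit feedback: regret at most \texorpdfstring{$\sqrt{NT}$}{sqrt(NT)}}
\label{sec:upper}
\begin{glance}
\textbf{Question.} Where does the bound $\sqrt{2NT}$ lose a factor?\\
\textbf{Key idea.} The usual proof bounds $\sum_i\sqrt{w_i}$ by $\sqrt N$ twice, in the range of the potential and in the variance. If the potential is weighted by the square root of the remaining time, its decrease pays for the variance.\\
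\textbf{Remember.} The regret is at most the initial value of the potential.
\end{glance}

Throughout the paper $s_t=\sqrt{T-t+1}$, so that $s_t^2-s_{t+1}^2=1$ and $s_{T+1}=0$.

\begin{algorithm}[ht]
\caption{\textsc{HorizonEulerFTRL}: increasing rate with a weight-dependent baseline}
\label{alg:horizon}
\small
\textbf{Input:} $N$, $T$; optional bulk exponent $b\in(0,1]$ and weight $\rho\ge0$ (default $\rho=0$).\\
\textbf{Output:} Actions $I_1,\dots,I_T$.

Set $\bL_0=\mathbf 0$. For $t=1,\dots,T$:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Let $\bw_t$ minimize $\langle\bL_{t-1},\bw\rangle-s_t\sum_i\sqrt{w_i}+\rho F_{0,b}(\bw)$ over $\Delta_N$.
\item Play $I_t\sim\bw_t$ and observe $\ell_{t,I_t}$.
\item Set $\bL_t=\bL_{t-1}+\widehat\by_t$, where
\[
 \widehat y_{t,i}=-\gamma_{t,i}+\frac{\mathbf 1\{I_t=i\}}{w_{t,i}}\Bigl(\ell_{t,i}-\frac12+\gamma_{t,i}\Bigr),
 \qquad \gamma_{t,i}=\frac{s_t-s_{t+1}}{2\sqrt{w_{t,i}}}.
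\]
\end{enumerate}
\textbf{Guarantee:} Theorem~\ref{thm:upper}.
\end{algorithm}

On the simplex, $-4\sum_i\sqrt{w_i}$ equals $F_{-1/2,0}$ up to a constant. For $\rho=0$ the algorithm is therefore FTRL on the Tsallis boundary of the Euler family. For $\rho>0$ its regularizer is the interior potential $F_{-1/2,b,\lambda_t}/\eta_t$, with
\[
 \eta_t=(s_t/4+\rho)^{-1},\qquad \lambda_t=\bigl(2\rho/(bs_t)\bigr)^{2/(2b+1)}.
\]
In both cases the weights are positive, and a round needs one simplex normalization.

\begin{theorem}[Regret and weight floor]
\label{thm:upper}
For all $N$ and $T$ and every adaptive adversary, Algorithm~\ref{alg:horizon} satisfies
\[
 \mathrm{Reg}_T\le\sqrt{NT}+\rho\,\frac{1-N^{-b}}{b(1+b)}.
\]
In particular, $\Rad(N,T)\le\sqrt{NT}$. With $\Gamma_{t,i}=\widehat L_{t-1,i}-\min_k\widehat L_{t-1,k}$, the weights obey $w_{t,i}\ge(\sqrt N+2\Gamma_{t,i}/s_t)^{-2}$.
\end{theorem}

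The proof rests on a scalar inequality that has no remainder term.

\begin{lemma}[One arm, one round]
\label{lem:step}
Let $s>s'\ge0$ with $s^2-s'^2=1$, and let $0<w\le1$ and $|y|\le\frac12$. Put $\gamma=(s-s')/(2\sqrt w)$ and $\widehat y=-\gamma+(y+\gamma)X/w$, where $X$ is Bernoulli with mean $w$. Then
\[
 \E\sup_{v\ge0}\Bigl\{s'\sqrt v-v\Bigl(\frac{s}{2\sqrt w}+\widehat y\Bigr)\Bigr\}\le\frac s2\sqrt w-wy .
\]
\end{lemma}
\begin{proof}
Put $q=s'\sqrt w/2$ and $u=v/w$. The expression in braces is $2q\sqrt u-\bigl(q+(y+\gamma)X\bigr)u$. If $X=0$, it is at most $q$. For $X=1$, note that
\[
 2q\gamma+\gamma^2\ge2q\gamma+w\gamma^2=\frac{s'(s-s')}2+\frac{(s-s')^2}4=\frac14\ge y^2 .
\]
So the numbers $q+\gamma\pm y$ are nonnegative, and their product is at least $q^2$. The arithmetic--geometric mean inequality gives $2q\sqrt u\le(q+\gamma+y)u+(q+\gamma-y)$. In both cases the supremum is at most $q+(\gamma-y)X$. The mean of this bound is $q+w\gamma-wy=\frac s2\sqrt w-wy$.
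\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $y_{t,i}=\ell_{t,i}-\frac12$, and let $\E_t$ condition on the past and on $\bl_t$. Then $\E_t\widehat\by_t=\by_t$. Put $\mathcal R=F_{0,b}-\min_{\Delta_N}F_{0,b}\in[0,B]$ and
\[
 \Phi_t=\max_{\bv\in\Delta_N}\Bigl\{-\langle\bL_{t-1},\bv\rangle-\rho\mathcal R(\bv)+s_t\sum_i\sqrt{v_i}\Bigr\}.
\]
The first two terms are concave in $\bv$. First-order optimality of $\bw_t$ therefore gives, for every $\bv\in\Delta_N$,
\[
 -\langle\bL_{t-1},\bv\rangle-\rho\mathcal R(\bv)\le\Phi_t-\frac{s_t}2\sum_i\Bigl(\sqrt{w_{t,i}}+\frac{v_i}{\sqrt{w_{t,i}}}\Bigr).
\]
Insert this in the definition of $\Phi_{t+1}$ and drop the constraint $\sum_iv_i=1$:
\[
 \Phi_{t+1}-\Phi_t\le\sum_i\Bigl[\sup_{v\ge0}\Bigl\{s_{t+1}\sqrt v-v\Bigl(\frac{s_t}{2\sqrt{w_{t,i}}}+\widehat y_{t,i}\Bigr)\Bigr\}-\frac{s_t}2\sqrt{w_{t,i}}\Bigr].
\]
Lemma~\ref{lem:step} yields $\E_t[\Phi_{t+1}-\Phi_t]\le-\langle\bw_t,\by_t\rangle$. We have $\Phi_1=\sqrt{NT}$ and $\Phi_{T+1}\ge-\widehat L_{T,j}-\rho B$ for every $j$. Summing over $t$ and using unbiasedness proves the regret bound.

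For the floor, stationarity says that $s_t/(2\sqrt{w_{t,i}})-\rho w_{t,i}^b/b-\widehat L_{t-1,i}$ does not depend on $i$. An arm with the smallest estimate thus has the largest weight, which is at least $1/N$. Comparison with that arm gives $s_t/(2\sqrt{w_{t,i}})\le s_t\sqrt N/2+\Gamma_{t,i}$. By induction on $t$, the floor also shows that all the random variables above are bounded.
\end{proof}

\begin{remark}[Origin of the ingredients]
The square-root potential comes from~\cite{AB}, and centering the estimator at $\frac12$ comes from~\cite{ZL}. Increasing learning rates were used for a different purpose in~\cite{Corral}. Potentials indexed by the remaining time are standard in minimax analysis~\cite{RSS}. Loss shifts proportional to $w_i^{-1/2}$ appear in~\cite{ZM}, where they bias the losses. The new point is the pairing of the schedule $s_t$ with the unbiased baseline $\gamma_{t,i}$.
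\end{remark}

\section{The constant one is optimal}
\label{sec:lower}
\begin{glance}
\textbf{Question.} Can another geometry, or another algorithm, do better?\\
\textbf{Key idea.} Hide one good arm, and make the gap of each arm inversely proportional to the square root of its posterior probability. Each arm then costs at least as much as its information is worth.\\
\textbf{Remember.} The potential $s_t\sum_i\sqrt{w_i}$ gives the lower bound as well.
\end{glance}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
For all $N$ and $T$,
\[
 \Rad(N,T)\ge\sqrt{NT}-(N^{1/6}+2)\sqrt T-N\ln\bigl(1+\sqrt{T/N}\bigr).
\]
Hence $\Rad(N,T)=(1+o(1))\sqrt{NT}$ whenever $N\to\infty$ and $T/N\to\infty$.
\end{theorem}

The square-root potential of a posterior was used for upper bounds in~\cite{LS}. Adversaries that make the learner indifferent between actions are familiar from the experts problem~\cite{GPS}.

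\begin{proof}
\emph{The adversary.} Draw an arm $J$ uniformly. Let $\pi_{t,i}$ be the posterior probability of $J=i$ given the actions and observed losses before round $t$. Define
\[
 u_t=\frac{s_t+s_{t+1}}2,\qquad g(x)=\bigl[1-2x-\sqrt N\,x^{3/2}\bigr]_+,\qquad
 \delta_{t,i}=\frac{g(\pi_{t,i})}{1+u_t\sqrt{\pi_{t,i}}}.
\]
Given $J$ and the past, the loss $\ell_{t,i}$ is Bernoulli with mean $(1+\delta_{t,i})/2$ if $i\ne J$, and with mean $(1-\delta_{t,i})/2$ if $i=J$. Bayes' rule defines $\pi_{t+1}$ recursively, without reference to the learner's strategy. By induction, $\pi_{t,i}>0$ and $\delta_{t,i}<1$. Each value of $J$ gives an adaptive adversary, so it suffices to bound $\E\sum_t(\ell_{t,I_t}-\ell_{t,J})$ from below.

Let $Z_t=\sum_j\sqrt{\pi_{t,j}}\le\sqrt N$. Write $\E'$ for expectation given the observed past and $I_t=i$. Under this conditioning $J$ still has law $\pi_t$. With $\pi=\pi_{t,i}$ and $\delta=\delta_{t,i}$,
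\begin{equation}
 \E'[\ell_{t,i}-\ell_{t,J}]=\frac\delta2(1-2\pi)+\frac12\sum_j\pi_{t,j}\delta_{t,j}.
 \label{eq:round}
\end{equation}

\emph{The first term pays for the information.} The Bernoulli laws with means $(1+v)/2$ and $(1+v')/2$ have Hellinger affinity $\cos\frac12(\arcsin v-\arcsin v')$. For $|v|,|v'|\le\delta$ this is at least $1-(v-v')^2/(8(1-\delta^2))$. By Bayes' rule, $\E'\sqrt{\pi_{t+1,j}}$ equals $\sqrt{\pi_{t,j}}$ times the affinity between the predictive law of $\ell_{t,i}$ and its law given $J=j$. The predictive law has $v'=\delta(1-2\pi)$. So $|v-v'|$ equals $2\delta(1-\pi)$ for $j=i$ and $2\delta\pi$ otherwise, and
\begin{align*}
 0\le Z_t-\E'Z_{t+1}&\le\frac{\delta^2}{2(1-\delta^2)}\bigl[\sqrt\pi(1-\pi)^2+\pi^2(Z_t-\sqrt\pi)\bigr]\\
 &\le\frac{\delta^2\sqrt\pi}{2(1-\delta^2)}\bigl[1-2\pi+\sqrt N\pi^{3/2}\bigr].
\end{align*}
Now $\delta/(1-\delta^2)\le\delta/(1-\delta)\le g(\pi)/(u_t\sqrt\pi)$. If $g(\pi)>0$, then $g(\pi)[1-2\pi+\sqrt N\pi^{3/2}]\le(1-2\pi)^2\le1-2\pi$. If $g(\pi)=0$, then $\delta=0$. In either case,
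\begin{equation}
 \frac\delta2(1-2\pi)\ge u_t(Z_t-\E'Z_{t+1})\ge s_{t+1}(Z_t-\E'Z_{t+1}).
 \label{eq:info}
\end{equation}

\emph{The second term pays for the passage of time.} For $0<x\le1$,
\[
 \frac{u_t\,x\,g(x)}{1+u_t\sqrt x}\ge\sqrt x-\sqrt x\,(1-g(x))-\frac{\sqrt x}{1+u_t\sqrt x}.
\]
Also $1-g(x)\le2x+\min\{1,\sqrt Nx^{3/2}\}\le2x+N^{1/6}\sqrt x$, and the last fraction above is concave in $x$. Sum over $x=\pi_{t,j}$, and use Jensen's inequality and $1/(2u_t)=s_t-s_{t+1}$:
\begin{equation}
 \frac12\sum_j\pi_{t,j}\delta_{t,j}\ge(s_t-s_{t+1})\Bigl(Z_t-2-N^{1/6}-\frac N{\sqrt N+u_t}\Bigr).
 \label{eq:time}
\end{equation}

\emph{Summation.} By Eqs.~\eqref{eq:round}--\eqref{eq:time}, round $t$ contributes at least
\[
 \E[s_tZ_t-s_{t+1}Z_{t+1}]-(s_t-s_{t+1})\Bigl(2+N^{1/6}+\frac N{\sqrt N+u_t}\Bigr).
\]
The first part telescopes to $s_1Z_1=\sqrt{NT}$. The midpoint rule underestimates the integral of a convex function, so
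\[
 \sum_t\frac{N(s_t-s_{t+1})}{\sqrt N+u_t}\le\int_0^{\sqrt T}\frac{N\dd u}{\sqrt N+u}=N\ln\bigl(1+\sqrt{T/N}\bigr).
\]
This proves the inequality. The limit follows together with Theorem~\ref{thm:upper}.
\end{proof}

\section{Oblivious adversaries are strictly weaker}
\label{sec:obl}
\begin{glance}
\textbf{Question.} The adversary of Section~\ref{sec:lower} watches the learner. What changes if it cannot?\\
\textbf{Key idea.} Start the scores from an exponential law, and design the update so that an exponential bound on their density moves with the true losses. Estimation noise then does not accumulate in the upper tail.\\
\textbf{Remember.} For $N\ll T\le N^{5-\kappa}$, the constant drops from $1$ to at most $1/\sqrt2$.
\end{glance}

\begin{theorem}[Oblivious upper bound]
\label{thm:obl}
Fix $\kappa\in(0,4)$. As $N\to\infty$ and $T/N\to\infty$ with $T\le N^{5-\kappa}$,
\[
 \Rob(N,T)\le(1+o(1))\sqrt{NT/2}.
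\]
\end{theorem}
\noindent\textit{Appendix~\ref{app:proofs} contains the proof.}

\subsection{The algorithm}
Fix an integer $m>16/\kappa$ and an accuracy $\delta\in(0,\frac12)$. Let $\theta=\sqrt2$ and $K=8m/\delta$. For $k,x>0$ put
\[
 Q_k(x)=(k/x)^m,\qquad W_k(x)=\int_x^\infty Q_k(u)\dd u=\frac{k^mx^{1-m}}{m-1}.
\]
Let $\zeta$ be exponential with rate $\theta$. Choose $d\in(0,\delta)$ so small that
\begin{equation}
 \E\,Q_\delta(d+\zeta)>1,\qquad W_\delta(d)\ge12m/d,\qquad 4m\,d^{m-1}(2/\delta)^m\le\delta .
 \label{eq:d}
\end{equation}
Then choose $H\ge6$ so large that, with $C_H=(m/d+2)(H/\delta)^m$,
\begin{equation}
 W_K(H/3)\le\delta,\qquad(1+2C_H)\,e^{-\theta(H/2-3)}\le\delta .
 \label{eq:H}
\end{equation}
None of these constants depends on $N$ or $T$. The parameters that do are
\[
 \varepsilon=\sqrt{N/T},\qquad h=\varepsilon/N=(NT)^{-1/2},\qquad\xi=N^{-2/m},\qquad n=\lfloor\xi^2/h\rfloor .
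\]

\paragraph{State and normalization.}
Arm $i$ has a score $z_i$ and a coefficient $k_i\in\{\delta/2,\delta,K\}$. It is \emph{probing} while $k_i=\delta$, and \emph{settled} afterwards. At every moment the multiplier $\nu>-\min_iz_i$ is the unique root of
\[
 S(\nu):=\frac1N\sum_iQ_{k_i}(z_i+\nu)=1 .
\]
This is a weighted Euler normalization with $(a,b)=(-1/m,0)$. The algorithm also stores a noisy multiplier $\tilde\nu$. We write
\[
 x_i=z_i+\nu,\qquad w_i=Q_{k_i}(x_i)/N,\qquad \tilde x_i=z_i+\tilde\nu,\qquad\tilde w_i=Q_{k_i}(\tilde x_i)/N .
\]
To \emph{refresh} means to set $\tilde\nu=\nu+\xi U$, where $U$ is a new draw from the density $2\sin^2(\pi u)$ on $[2,3]$.

\paragraph{The probing step.}
For $x\in[d,H]$ and $|y|\le1$, let $\Delta=\Delta(x,y)$ solve
\begin{equation}
 \int_0^\Delta Q_\delta(x+u)\,e^{\theta(\Delta-u)}\dd u=\varepsilon y,\qquad x+\Delta\in[d/2,2H].
 \label{eq:jump}
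\end{equation}
Lemma~\ref{lem:jump} shows that this has a unique solution for small $\varepsilon$. To first order, $\Delta(\tilde x_i,y)$ is the importance-weighted step $hy/\tilde w_i$.

\begin{algorithm}[ht]
\caption{\textsc{ProbeEulerFTRL}: density-preserving scores for oblivious losses}
\label{alg:probe}
\small
\textbf{Input:} $N$, $T$ and the parameters above.\\
\textbf{Output:} Actions $I_1,\dots,I_T$.

Set $k_i=\delta$ and $z_i=\delta+\zeta_i$, with independent copies $\zeta_i$ of $\zeta$. If $\nu<d-\delta$, \emph{abort} and run Algorithm~\ref{alg:horizon} with $\rho=0$. Otherwise, for $t=1,\dots,T$:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item If $n$ divides $t-1$, refresh.
\item While some probing arm has $\tilde x_i\notin[d,H]$, settle all such arms as follows, and then refresh.
\begin{itemize}[itemsep=0pt,topsep=0pt]
\item \emph{Low} ($\tilde x_i<d$): set $k_i=\delta/2$ and change $z_i$ so that $\tilde x_i$ is halved.
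\item \emph{High} ($\tilde x_i>H$): set $k_i=K$ and change $z_i$ so that $\tilde x_i=H/2$.
\end{itemize}
\item Play $i=I_t\sim\bw$ and observe $\ell_{t,i}$. \emph{Accept} arm $i$ with probability $\tilde w_i/w_i$.
\item If $i$ is accepted, add $\Delta(\tilde x_i,2\ell_{t,i}-1)$ to $z_i$ if it is probing, and $2h\ell_{t,i}/\tilde w_i$ if it is settled. In every case, then add $h$ to the score of each probing arm.
\end{enumerate}
\textbf{Guarantee:} In the regime of Theorem~\ref{thm:obl}, $\mathrm{Reg}_T\le\frac12(\sqrt2+7\delta+o(1))\sqrt{NT}$ for oblivious losses.
\end{algorithm}

\begin{remark}[Where the constant comes from]
In units of $\frac12\sqrt{NT}$, the factor $e^{\theta(\Delta-u)}$ in Eq.~\eqref{eq:jump} costs $\theta/2$ over the whole game. A good arm gains about $1/\theta$ on the learner before it is settled, after which little more is lost to it. The sum is smallest at $\theta=\sqrt2$. Exponential perturbations go back to Kalai and Vempala~\cite{KV}. The noise in $\tilde\nu$ hides the influence of any single probing arm on the others, an idea borrowed from the use of differential privacy against adaptivity~\cite{Dwork}.
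\end{remark}

\subsection{How much more could be gained}
The next bound applies the standard change-of-measure argument~\cite{Auer,GMS} to a gap that grows with time.

\begin{proposition}[Oblivious lower bound]
\label{prop:obl-lower}
As $N\to\infty$ and $T/N\to\infty$, $\Rob(N,T)\ge(\frac12-o(1))\sqrt{NT}$.
\end{proposition}
\begin{proof}
Fix $\gamma\in(0,1)$. Put $\delta_t=\sqrt N/(2s_t)$ for $t\le(1-\gamma)T$, and $\delta_t=0$ afterwards. Under $P_0$ all losses are independent fair bits. Under $P_j$, the loss of arm $j$ has mean $\frac12-\delta_t$ instead. Let $\bar p_t=\frac1N\sum_jP_j(I_t=j)$, and let $\operatorname{kl}$ be the binary relative entropy.

One arm is played in each round. The chain rule, data processing and convexity therefore give, uniformly for $t\le(1-\gamma)T$,
\[
 \operatorname{kl}(1/N,\bar p_t)\le\frac1N\sum_{r<t}\operatorname{kl}\bigl(\tfrac12,\tfrac12-\delta_r\bigr)=\ln\frac{\sqrt T}{s_t}+o(1).
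\]
The left side is at least $-(1-1/N)\ln(1-\bar p_t)-o(1)$, so $1-\bar p_t\ge(1-o(1))s_t/\sqrt T$. Averaged over $j$ and over tables drawn from $P_j$, the regret against arm $j$ is
\[
 \sum_t\delta_t(1-\bar p_t)\ge(1-o(1))\,\tfrac12(1-\gamma)\sqrt{NT}.
\]
Some fixed table forces at least this regret. Finally let $\gamma\downarrow0$.
\end{proof}

\section{Comparison, status and open questions}
\label{sec:status}

Table~\ref{tab:constants} evaluates the nonasymptotic bounds at the dimensions tabulated in~\cite{Cichocki}.

\begin{table}[ht]
\centering\small
\caption{Coefficient of $\sqrt T$ in bandit regret bounds. The first row is the best entry of the corresponding table in~\cite{Cichocki}. The last row is the adaptive lower bound as $T\to\infty$.}
\label{tab:constants}
\begin{tabular}{lrrrrr}
\hline
Bound & $N=10$ & $10^2$ & $10^3$ & $10^4$ & $10^6$\\\hline
Euler FTRL, constant rate~\cite{Cichocki} & 6.79 & 26.83 & 88.02 & 281.42 & 2827.0\\
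Lattimore and Szepesv\'ari~\cite{LS} & 4.47 & 14.14 & 44.72 & 141.42 & 1414.2\\
Theorem~\ref{thm:upper} & \textbf{3.16} & \textbf{10.00} & \textbf{31.62} & \textbf{100.00} & \textbf{1000.0}\\
Lower bound, Theorem~\ref{thm:lower} & --- & 5.85 & 26.46 & 93.36 & 988.0\\\hline
\end{tabular}
\end{table}

\paragraph{What is not claimed.}
Both algorithms use the horizon. Against adaptive adversaries we bound the pseudo-regret, not the expectation of the realized regret. Theorem~\ref{thm:obl} is asymptotic with large hidden constants, so Algorithm~\ref{alg:horizon} is the one to use at practical sizes.

\paragraph{Open questions.}
\begin{itemize}[itemsep=1pt]
\item \emph{The oblivious constant.} We locate it only within $[1/2,1/\sqrt2]$.
\item \emph{Longer horizons.} The restriction $T\le N^{5-\kappa}$ enters only in Eq.~\eqref{eq:tv}. Beyond that range, our best oblivious bound is $\sqrt{NT}$.
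\item \emph{Few arms.} For fixed $N$ and $T\to\infty$, Theorems~\ref{thm:upper} and~\ref{thm:lower} leave a gap of $N^{1/6}+2$ in the coefficient of $\sqrt T$.
\end{itemize}

\section{Conclusions}
For many actions and long horizons, the Euler family attains the optimal leading constant both with full information and, against adaptive adversaries, with bandit feedback. In the bandit case the exponent $a=-\frac12$ identified in earlier work is the right one. The remaining gain comes from the rate schedule and the baseline. Oblivious losses allow a further gain, at least for $T\le N^{5-\kappa}$, because the learner can then control the distribution of its estimation errors.

\appendix
\section{Proof of Theorem~\ref{thm:obl}}
\label{app:proofs}

Fix a loss table and a comparator arm $j$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $m,\delta,d,H$. Every $o(1)$ is uniform in the table, in $j$ and in the round. We take $N$ and $T/N$ large and abbreviate $Q=Q_\delta$ and $W=W_\delta$. Note that $m>4$, $N\xi\to\infty$, $n\to\infty$ and $Nh^2=\varepsilon^2/N=1/T$.

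Lemmas~\ref{lem:jump} and~\ref{lem:inv} describe single steps. Lemma~\ref{lem:pot} bounds the learner's loss in terms of the final multiplier. Lemmas~\ref{lem:tail} and~\ref{lem:final} compare that multiplier with the loss of arm $j$.

\subsection{The probing step and the multiplier}

\begin{lemma}[The step preserves exponential density bounds]
\label{lem:jump}
Equation~\eqref{eq:jump} has a unique solution. It satisfies $\Delta=O(\varepsilon)$ and
\begin{equation}
 \int_0^\Delta Q(x+u)\dd u=\varepsilon y-\frac{\theta\varepsilon^2y^2}{2Q(x)}+O(\varepsilon^3),\qquad
 Q(x)\Delta=\varepsilon y+\frac{(m/x-\theta)\varepsilon^2y^2}{2Q(x)}+O(\varepsilon^3).
 \label{eq:expand}
\end{equation}
Let $0\le\chi\le N/Q(d/2)$. Suppose that a measure on $[d,H]$ has density at most $Me^{-\theta x}$, and that each point $x$ moves by $\Delta(x,y)$ with probability $\chi Q(x)/N$. Then the resulting density is at most $Me^{-\theta x}(1+\theta h\chi y)$.
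\end{lemma}
\begin{proof}
Put $\Psi_y(x)=\int_d^xQ(u)e^{-\theta u}\dd u-\varepsilon ye^{-\theta x}$. Equation~\eqref{eq:jump} says that $\Psi_y(x+\Delta)=\Psi_0(x)$. On $[d/2,2H]$ we have
\[
 \Psi_y'(x)=(Q(x)+\theta\varepsilon y)e^{-\theta x}\ge c,\qquad \Psi_y-\Psi_0=O(\varepsilon).
\]
This gives existence, uniqueness and $\Delta=O(\varepsilon)$. Taylor expansion of Eq.~\eqref{eq:jump}, with $Q'=-mQ/x$, gives Eq.~\eqref{eq:expand}.

The map $\Psi_y^{-1}\circ\Psi_0$ carries the density $\Psi_0'$ to the density $\Psi_y'$ on its image. So on $[d/2,2H]$ the moved mass has density at most $Me^{-\theta x}\chi(Q(x)+\theta\varepsilon y)/N$. The unmoved mass has density at most $Me^{-\theta x}(1-\chi Q(x)/N)$. Both bounds are nonnegative on that whole interval, and there is no mass outside it. Adding them proves the claim.
\end{proof}

\begin{lemma}[Invariants]
\label{lem:inv}
The following hold in every run that does not abort.
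\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item At each test in step~2, and in step~3, $\xi\le\tilde\nu-\nu\le4\xi$.
\item In step~3, $w_i/2\le\tilde w_i\le w_i$ and $\sum_i\tilde w_i\le1-c\xi$.
\item Step~4 changes $\nu$ by $O(hN^{1/m})=o(1)$. Settling never decreases $\nu$.
\item Every probing arm has $x_i\ge d-o(1)$ at all times, and $x_i\ge d$ before the first play.
\end{enumerate}
\end{lemma}
\begin{proof}
Jensen's inequality gives, on the whole domain of $S$,
\begin{equation}
 (S^{-1/m})'(u)=S(u)^{-1-1/m}\,\frac1N\sum_i\frac{Q_{k_i}(z_i+u)^{1+1/m}}{k_i}\ge\frac1K .
 \label{eq:slope}
\end{equation}
Hence $|u-\nu|\le C|S(u)-1|$ whenever $|S(u)-1|\le\frac12$. We now argue by induction along the run.

Since $w_i\le1$, we have $x_i\ge\frac\delta2N^{-1/m}$. Together with (i), this gives $1\le w_i/\tilde w_i=(\tilde x_i/x_i)^m\le2$. Equation~\eqref{eq:slope} gives $S(\tilde\nu)\le(1+\xi/K)^{-m}$. This proves (ii).

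In step~4, evaluate $S$ at the old multiplier. The probing arms change it by $O(h)$ in total. An accepted settled arm changes it by at most $(mw_i/x_i)(2h/\tilde w_i)=O(hN^{1/m})$. So $\nu$ moves by $O(hN^{1/m})$.

At the old multiplier, a low settlement halves $k_i$ and replaces $x_i$ by $(x_i-\tilde\nu+\nu)/2\in(0,x_i/2)$. A high settlement increases $k_i$ and lowers $x_i$ to a value in $[H/3,H/2]$. Both increase $S$, and hence $\nu$. This proves (iii).

Every settlement is followed by a refresh. Between refreshes, step~4 is run at most $n$ times, which moves $\nu$ by $O(\xi^2N^{1/m})=o(\xi)$. Since $U\in[2,3]$, this proves (i).

Initially $x_i\ge\delta+(d-\delta)=d$. In step~3 a probing arm has $x_i\ge d-4\xi$. Step~4 changes its $x_i$ by $o(1)$, and settlements of other arms can only increase it. This proves (iv).
\end{proof}

In particular the algorithm is well defined, and in each round arm $i$ is accepted with conditional probability $\tilde w_i$.

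\subsection{The learner's loss}

\begin{lemma}[Potential bound]
\label{lem:pot}
Conditionally on any initial scores for which the run does not abort,
\[
 \E\Bigl[2h\sum_t\ell_{t,I_t}+\nu_{\rm end}\Bigr]\le\frac\theta2+4\delta+o(1).
\]
\end{lemma}
\begin{proof}
Let $\Phi=\min_u\{u+\frac1N\sum_iW_{k_i}(z_i+u)\}$, where $u>-\min_iz_i$. The minimum is attained at $\nu$, so $\Phi\ge\nu$. Taking $u=0$ shows that initially $\Phi\le W(\delta)\le\delta$. We bound each change of $\Phi$ from above by keeping the old multiplier.

Consider steps~3 and~4 for one arm with loss $\ell$. Drop the indices and put $y=2\ell-1$. For a settled arm the increment is nonnegative, and $W_k''=mQ_k/x$ is decreasing. Its expected change of $W_k$ is therefore at most
\[
 -2h\ell\,Q_k(x)+\frac{mQ_k(x)}{2x}\cdot\frac{4h^2}{\tilde w}\le-2h\ell\,Q_k(x)+\frac{4m}{Tx}.
\]
For a probing arm $\tilde w|\Delta|=O(h)$, so its expected change of $W$ is
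\[
 -hQ(x)-\frac{Q(\tilde x)}N\int_0^\Delta Q(x+u)\dd u+O(h^2),\qquad\Delta=\Delta(\tilde x,y).
\]
The smooth expression $Q(\tilde x)Q(x+u)-Q(x)Q(\tilde x+u)$ vanishes when $u=0$ and when $\tilde x=x$, so it is $O(\xi|u|)$. By Eq.~\eqref{eq:expand} at $\tilde x$, the expected change is thus
\[
 -hQ(x)-\frac{Q(x)}N\Bigl(\varepsilon y-\frac{\theta\varepsilon^2y^2}{2Q(\tilde x)}\Bigr)+\frac{o(1)}T
 \le-2h\ell\,Q(x)+\frac{\theta/2+o(1)}T .
\]
Averaging over the arms, the expected change of $\Phi$ in steps~3 and~4 is at most
\begin{equation}
 -2h\langle\bw,\bl_t\rangle+\frac1T\Bigl(\frac\theta2+o(1)+\frac{4m}N\sum_{i\ \rm settled}\frac1{x_i}\Bigr).
 \label{eq:drift}
\end{equation}

For arms settled low, use $1/x\le1/d+d^{m-1}(2/\delta)^mQ_{\delta/2}(x)$. For arms settled high, use $1/x\le(1+Q_K(x))/K$. Let $n_{\rm low}$ be the total number of low settlements. By $S(\nu)=1$, Eq.~\eqref{eq:d} and $K=8m/\delta$,
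\[
 \frac{4m}N\sum_{i\ \rm settled}\frac1{x_i}\le\frac{4m\,n_{\rm low}}{dN}+2\delta .
\]
A low settlement occurs at $x_i=d+o(1)$, and $W_{\delta/2}(d/2)=W(d)/2$. It therefore lowers $\Phi$ by at least $W(d)/(3N)\ge4m/(dN)$, which cancels the term in $n_{\rm low}$. By Eq.~\eqref{eq:H}, all high settlements together raise $\Phi$ by at most $W_K(H/3)\le\delta$. Summing Eq.~\eqref{eq:drift} over $t$ completes the proof.
\end{proof}

\subsection{The comparator's score}
At any moment, let $L$ be the total loss of arm $j$ in the completed rounds. Define
\[
 Y=z_j-2hL,\qquad G=Y-x_j=-\nu-2hL,\qquad\tilde G=Y-\tilde x_j=-\tilde\nu-2hL .
\]
Let $A_t$ be the event that the run has not aborted and that $j$ is probing in step~3 of round $t$. Let $Y_t$ and $\tilde G_t$ be the values at that moment. Put $y_t=2\ell_{t,j}-1$ and
\[
 G^*=\max\bigl(\{\delta\}\cup\{\tilde G_t:A_t\text{ occurs}\}\bigr).
\]

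\begin{lemma}[Exponential tails]
\label{lem:tail}
The run aborts with probability $o(1)$. Uniformly in $t$ and in $u>\delta$,
\[
 \Pr(A_t,\ Y_t\ge u)\le e^{-\theta(u-\delta)}+o(1),\qquad\Pr(G^*\ge u)\le e^{-\theta(u-\delta)}+o(1).
\]
\end{lemma}
\begin{proof}
\emph{An auxiliary process.} Run the algorithm on the arms $i\ne j$ alone, keeping all parameters and the factor $1/N$ in $S$. Call its multiplier $\nu^-$, and let $\mathcal O$ be the $\sigma$-field generated by this entire run. Lemma~\ref{lem:inv} and Eq.~\eqref{eq:slope} hold for it with the same proofs.

Now attach arm $j$, with an independent initial score, and let it use the noisy multiplier of this run. It is removed at the first test in step~2 at which $\tilde x_j\notin[d,H]$. Until then it follows step~4 and is accepted in round $t$, using fresh randomness, with probability $\chi_t\tilde w_j$, where
\[
 \chi_t=\frac{\mathbf 1\{\text{no arm }i\ne j\text{ is accepted in round }t\}}{1-\sum_{i\ne j}\tilde w_i}\le\frac C\xi .
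\]
This is a probability because $\tilde w_j=O(1/N)$ and $N\xi\to\infty$. Given the state at step~3, $\chi_t$ has mean one. So, as in the real process, at most one arm is accepted, and each arm $i$ is accepted with probability $\tilde w_i$.

\emph{The two processes are close.} In both processes, record the scores, the coefficients and $\tilde\nu$ until a test finds arm $j$ outside $[d,H]$ or the game ends. The events in the lemma depend only on this record.

The auxiliary run aborts exactly when $\frac1N\sum_{i\ne j}Q(d+\zeta_i)<1$. By Eq.~\eqref{eq:d} and the law of large numbers, this has probability $o(1)$. Since $\nu\ge\nu^-$, the real run with the same initial scores aborts only if the auxiliary one does.

When neither aborts, the transition laws differ only at refreshes, where $\tilde\nu$ is $\nu+\xi U$ in one process and $\nu^-+\xi U$ in the other. On every record possible for the real process, Lemma~\ref{lem:inv}(iv) gives $w_j=O(1/N)$. Equation~\eqref{eq:slope} for the arms $i\ne j$ then gives $|\nu-\nu^-|=O(1/N)$. The square root of the density of $U$ is Lipschitz and compactly supported. Hence the two laws of $\tilde\nu$ have Hellinger affinity at least $1-C/(N\xi)^2$.

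There are at most $n_{\rm ref}=\lceil T/n\rceil+N$ refreshes, and $T/n\le2/(\varepsilon\xi^2)$. Cut the record at its refreshes, pad it to $n_{\rm ref}$ pieces, and integrate out the pieces from last to first. The laws of the two records then have affinity at least
\begin{equation}
 \Bigl(1-\frac C{(N\xi)^2}\Bigr)^{n_{\rm ref}}\ge1-O\bigl(N^{8/m-\kappa/2}+N^{4/m-1}\bigr)=1-o(1).
 \label{eq:tv}
\end{equation}
Here we used $1/\varepsilon\le N^{2-\kappa/2}$ and $m>16/\kappa$. The total variation distance is therefore $o(1)$, and it suffices to treat the auxiliary process.

\emph{The density bound.} Condition on $\mathcal O$. The table is fixed, so all values of $y_t$, $\chi_t$, $\tilde\nu$ and $\tilde G_t$ are now deterministic. The initial density of $z_j$ is at most $\theta e^{-\theta(z-\delta)}$ on the whole line. Removal only lowers the density. By Lemma~\ref{lem:jump}, step~4 multiplies the bound by at most
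\[
 (1+\theta h\chi_ty_t)\,e^{\theta h}\le\exp\bigl(2\theta h\ell_{t,j}+\theta hy_t(\chi_t-1)\bigr).
\]
Put $M_t=h\sum_{r<t}y_r(\chi_r-1)$ and $M^*=\max_t|M_t|$. Integrating the density bound gives
\[
 \Pr(A_t,\ Y_t\ge u\mid\mathcal O)\le e^{-\theta(u-\delta-M^*)}.
\]
For $u>\delta$, let $\tau$ be the first round with $\tilde G_\tau\ge u$. It is $\mathcal O$-measurable. If $G^*\ge u$, then $\tau$ exists, $A_\tau$ occurs, and $Y_\tau=\tilde G_\tau+\tilde x_j\ge u$. So the same bound holds for $\Pr(G^*\ge u\mid\mathcal O)$.

Finally, $M_t$ is a martingale for the auxiliary run, and $\E\chi_t^2\le C/\xi$. Doob's inequality gives $\E(M^*)^2\le Ch^2T/\xi=C/(N\xi)=o(1)$. Both tail bounds follow.
\end{proof}

\begin{lemma}[The final multiplier]
\label{lem:final}
$\E[G_{\rm end}\mathbf 1\{\text{no abort}\}]\le1/\theta+3\delta+o(1)$.
\end{lemma}
\begin{proof}
Let $Y^\circ$ be the value of $Y$ just before arm $j$ is settled, or at the end of the game if it never is. On an aborted run, let $Y^\circ$ be the initial value. We first show that
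\begin{equation}
 \E[G_{\rm end}\mathbf 1\{\text{no abort}\}]\le\E G^*+\E[Y^\circ-H/2]_++d/2+o(1).
 \label{eq:split}
\end{equation}
If $j$ is never settled, Lemma~\ref{lem:inv}(i) and (iii) give $G_{\rm end}\le\tilde G_T+o(1)\le G^*+o(1)$. Once $j$ is settled, $Y$ is a martingale and $G\le Y$. The conditional mean of $G_{\rm end}$ is then at most the value of $Y$ just after settlement. There are two cases.
\begin{itemize}[itemsep=1pt]
\item After a high settlement this value is $\tilde G+H/2\le Y^\circ-H/2$.
\item After a low settlement it is at most $\tilde G+d/2$. By Lemma~\ref{lem:inv}(iv), at least one round has been played. If $t$ is the last such round, parts (i) and (iii) give $\tilde G\le\tilde G_t+o(1)\le G^*+o(1)$.
\end{itemize}
This proves Eq.~\eqref{eq:split}.

On $A_t$, round $t$ changes $Y$ by $\Delta(\tilde x_j,y_t)\mathbf 1\{j\text{ is accepted}\}-hy_t$. By Eq.~\eqref{eq:expand} and $1/Q\le(H/\delta)^m$ on $[d,H]$, this increment is at most one in absolute value. Its conditional mean and second moment are both at most $C_H/T$ in absolute value. Doob's inequality then shows that $\max_t|Y_t|\mathbf 1_{A_t}$ has second moment $O(1)$. Since $\tilde G_t\le Y_t$ on $A_t$, we get $\Pr(G^*\ge u)\le C/u^2$. This integrable envelope lets us integrate the tail bound of Lemma~\ref{lem:tail}:
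\[
 \E G^*\le\delta+1/\theta+o(1).
\]

For the remaining term, let $V$ have the symmetric triangular density on $[H/2-1,H/2+1]$, and put $\varphi(u)=\E[u-V]_+$. Then $\varphi(u)\ge[u-H/2]_+$ and $0\le\varphi',\varphi''\le1$, and $\varphi$ vanishes below $H/2-1$. Initially $\E\varphi(Y)\le e^{-\theta(H/2-3)}$. On $A_t$, round $t$ can change $\varphi(Y)$ only if $Y_t\ge H/2-2$, and then it adds at most $2C_H/T$ in conditional mean. Lemma~\ref{lem:tail} and Eq.~\eqref{eq:H} give
\[
 \E[Y^\circ-H/2]_+\le(1+2C_H)\,e^{-\theta(H/2-3)}+o(1)\le\delta+o(1).
\]
Insert both bounds in Eq.~\eqref{eq:split} and use $d<\delta$.
\end{proof}

\paragraph{Completion of the proof.}
On a run that does not abort,
\[
 2h\sum_t(\ell_{t,I_t}-\ell_{t,j})=\Bigl(2h\sum_t\ell_{t,I_t}+\nu_{\rm end}\Bigr)+G_{\rm end}.
\]
By Theorem~\ref{thm:upper}, aborted runs contribute at most $2\Pr(\text{abort})=o(1)$ to the mean of the left side. Lemmas~\ref{lem:pot} and~\ref{lem:final} therefore give, for every loss table,
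\[
 \frac{2\,\mathrm{Reg}_T}{\sqrt{NT}}\le\frac\theta2+\frac1\theta+7\delta+o(1)=\sqrt2+7\delta+o(1).
\]
Since $\delta\in(0,\frac12)$ was arbitrary, Theorem~\ref{thm:obl} follows.\hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem{Corral} A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem{BCB} S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
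\bibitem{Cichocki} A. Cichocki. The Euler logarithm and its inverse in machine learning: loss design, cross entropy, mirror geometry, and adaptive learning algorithms. arXiv preprint, first posted February 2025.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{GMS} A. Garivier, P. M\'enard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44(2):377--399, 2019.
\bibitem{GPS} N. Gravin, Y. Peres and B. Sivan. Towards optimal algorithms for prediction with expert advice. \emph{SODA}, 2016. arXiv:1409.3040.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019. arXiv:1902.00470.
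\bibitem{RSS} A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. \emph{NeurIPS}, 2012.
\bibitem{ZL} J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. \emph{NeurIPS}, 2019. arXiv:1905.11817.
\bibitem{ZM} J. Zimmert and T. V. Marinov. Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480, 2024.
\end{thebibliography}
\end{document}
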